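# THE ORACLE COMPLEXITY OF ε-MONOTONE INCLUSIONS AND OF THE FERMAT RULE FOR ε-CONVEX FUNCTIONS IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: ε-monotone operator, ε-convex function, limiting Fréchet ε-subdifferential, proximal point method, stationary point, oracle complexity.

## 1. INTRODUCTION

For monotone operators on $\mathbb R^n$, the inclusion $0\in A(x)$ is a tractable problem. The proximal point method [1] reduces it to strongly monotone subproblems. Cutting plane methods solve these with a number of evaluations polynomial in $n$ and in the logarithm of the accuracy [2]. If $A$ is $L$-Lipschitz and has a zero of norm at most $R$, then $O(LR/\eta)$ evaluations give $\|A(x)\|\le\eta$, and this is the best dimension-free rate [3].

Without monotonicity, exponentially many evaluations may be needed [4, 5]. Kornowski and Shamir [6] proved the same for the problem of getting close to a point where a Lipschitz function has a small subgradient.

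Jofré, Luc and Théra [7] studied two intermediate classes, the ε-monotone operators and the ε-convex functions. They also introduced the limiting Fréchet subdifferential $\hat\partial_\eta$ and its Fermat rule $0\in\hat\partial_\eta f(x)$. Later work has addressed the structure of such functions [8, 9] and the existence of solutions to related problems in finite dimensions [10, 11]. Complexity bounds are available for other relaxations, such as weak convexity [12], Lipschitz constants greater than one in fixed point problems [13, 14], and the Minty condition [15]. These relaxations do not include ε-monotonicity, whose defect is of first order and may be present at every length scale.

In this paper we ask how accurately, and at what cost, the two inclusions $0\in A(x)$ and $0\in\hat\partial_\eta f(x)$ can be solved for the classes of [7]. We assume that a zero exists in the ball of radius $R$, and we seek a point within distance $\delta$ of a point whose residual is at most $\eta$. Put $N=\lceil\log_2(R/\delta)\rceil$. One might expect that a residual $\eta=O(\varepsilon)$ can be reached at about the cost of the monotone case. This is false, and the correct answers for operators and for functions are different.

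For operators there is a threshold at

$$\eta\asymp\varepsilon\sqrt N .$$

Suppose the operator is upper semicontinuous with nonempty compact convex values, and is bounded by $M$ on the ball of radius $30R$. If $\eta\ge1300\,\varepsilon\sqrt N$, then a number of evaluations polynomial in $n$, $N$ and $\log(M/\varepsilon)$ suffices (Theorem 3.3). For Lipschitz operators the optimal monotone rate $O(LR/\eta)$ is retained down to a threshold of the same form (Theorem 3.5). If $\varepsilon\le\eta\le c_0\varepsilon\sqrt N$ and $n\ge C_0N^2$, every randomized algorithm needs $\exp(c_0n/N)$ evaluations (Theorem 4.4).

For locally Lipschitz ε-convex functions the cost changes gradually. Up to a factor polynomial in $n$, $N$ and $\log(M/\varepsilon)$, it is

$$(R/\delta)^{\Theta(\varepsilon^2/\eta^2)} .$$

The upper bound holds for $\eta\ge1300\,\varepsilon$ (Theorem 3.4). The lower bound holds for $\varepsilon\le\eta\le c_0\varepsilon\sqrt N$ and $n\ge C_0N^2$, already for smooth functions with $M=31\varepsilon R/\delta$ (Theorem 4.7). Hence no fixed multiple of $\varepsilon$ can be reached at a cost polynomial in these three parameters. The thresholds and the exponents are determined up to absolute constants, which we have not optimized.

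The upper bounds come from one proximal scheme with geometrically decreasing parameters. Its closest relative is the recursive regularization of Allen-Zhu [16], which Chen and Luo [17] extended to minimax problems. In our setting that method gives a bound of order $\varepsilon N$, one $\varepsilon$ for each scale. We instead shift each proximal step by an earlier residual, selected by the index rule of Fenwick's trees [18]. The errors then add in squares.

The lower bounds place independent hard problems at different scales. For operators, the basic piece is a variant of the map of Lin and Sternfeld [19], embedded along a hidden path in the spirit of [4, 5]. For functions, we smooth the channel function of [6] and couple many copies of it into a counter. Directions are hidden by concentration of measure, as in [20].

## 2. APPROXIMATE SOLUTIONS: DEFINITION AND BASIC PROPERTIES

We give $\mathbb R^n$ its Euclidean norm. We write $B$ for the closed unit ball and $G(A)$ for the graph of $A$. The constants $C,C',C_0,c_0,\dots$ and those implicit in $O(\cdot)$ are absolute.

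For a locally Lipschitz function $f$, let $\partial^F_\eta f(x)$ be the set of $x^*$ such that

$$\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\eta .$$

Let $\hat\partial_\eta f(x)$ be the set of limits of elements of $\partial_\eta^Ff(x_i)$ with $x_i\to x$. We write $\partial^F=\partial_0^F$, and $\partial^\uparrow$ for the Clarke subdifferential. Clearly $\partial^Ff(x)+\eta B\subset\hat\partial_\eta f(x)$. Equality holds if $f$ is of class $C^1$ ([7], Proposition 2.8).

*Definition 2.1* ([7]). An operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is *ε-monotone* if

$$\langle x^*-y^*,x-y\rangle\ge-2\varepsilon\|x-y\|\qquad\text{for all }(x,x^*),(y,y^*)\in G(A).$$

A function $f$ is *ε-convex* if, for all $x,y$ and all $t\in[0,1]$,

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\| .$$

We need the following known form of the relation between these notions (compare [7], Section 3).

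LEMMA 2.2. If $f$ is locally Lipschitz and ε-convex, then

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\varepsilon\|y-x\|\qquad\text{for all }x^*\in\partial^\uparrow f(x),\tag{2.1}$$

and $\partial^\uparrow f$ is ε-monotone. If $f$ is differentiable and $\nabla f$ is $(\varepsilon/2)$-monotone, then $f$ is ε-convex.

*Proof.* At a point of differentiability, (2.1) follows from the definition by passing to the directional derivative. The inequality is preserved by limits and by convex combinations of gradients, so it holds on $\partial^\uparrow f$. Adding two such inequalities gives ε-monotonicity.

For the last assertion, put $\psi(s)=f(y+s(x-y))$ and let $0<t<1$. The mean value theorem gives $s_1<t<s_2$ with

$$\psi(t)-t\psi(1)-(1-t)\psi(0)=t(1-t)\big(\psi'(s_1)-\psi'(s_2)\big)\le\varepsilon t(1-t)\|x-y\|.\qquad\blacksquare$$

Let $\varepsilon,R>0$ and $M\ge\varepsilon$, and put $\Omega=30RB$. Our standing hypothesis is the following.

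$(\mathcal H)$ The operator $A$ is ε-monotone and upper semicontinuous, with nonempty compact convex values. Moreover $A(\Omega)\subset MB$, and $0\in A(x^\circ)$ for some $x^\circ\in RB$.

We say that a function $f:\mathbb R^n\to\mathbb R$ satisfies $(\mathcal H)$ if it is locally Lipschitz and ε-convex, and $A=\partial^\uparrow f$ satisfies $(\mathcal H)$.

*Definition 2.3.* Let $\eta>0$ and $0<\delta\le R/2$. A point $x$ is an *$(\eta,\delta)$-solution* for $A$ if some $y\in x+\delta B$ satisfies $0\in A(y)+\eta B$. It is an $(\eta,\delta)$-solution for $f$ if some $y\in x+\delta B$ satisfies $0\in\hat\partial_\eta f(y)$.

We put

$$N=\lceil\log_2(R/\delta)\rceil,\qquad H=N+\log_2(M/\varepsilon).$$

An algorithm knows the parameters and learns about $A$ through *queries*. A query at $x$ returns an arbitrary element of $A(x)$, and for a function it also returns $f(x)$. Cost means the number of queries. Our algorithms are deterministic and do not use function values.

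Dividing $A$ by $\varepsilon$, we assume $\varepsilon=1$ in the rest of this section. Given $z\in\mathbb R^n$ and $\lambda>0$, put

$$T(x)=x-z+\lambda A(x),\qquad J_\lambda z=\{y\mid0\in T(y)\}.$$

Under $(\mathcal H)$, the values of $T$ point outward on large spheres centred at $x^\circ$. Hence $J_\lambda z\ne\emptyset$, by Kakutani's theorem. For $y\in J_\lambda z$ and $t\in T(x)$ we have

$$\langle t,x-y\rangle\ge\|x-y\|^2-2\lambda\|x-y\|\ge\tfrac12\|x-y\|^2-2\lambda^2.\tag{2.2}$$

The next proposition adapts the usual cutting plane argument [2].

PROPOSITION 2.4. Assume $(\mathcal H)$ with $\varepsilon=1$. Let $0<\lambda\le R$, and suppose that $J_\lambda z$ meets $\Omega$. Then $O(n^2\log(2MR/\lambda))$ queries suffice to find $x$ such that $\|x-y\|\le3\lambda$ for all $y\in J_\lambda z\cap\Omega$.

*Proof.* Since $T$ has a zero in $\Omega$, its values on $\Omega$ have norm at most $\Gamma=60R+2\lambda M$. Put $\alpha=\lambda^2/(60R\Gamma)$.

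Run the central cut ellipsoid method starting from $\Omega$ (bisection if $n=1$). At a centre outside $\Omega$, use a cut that keeps $\Omega$. At a centre $\xi_i\in\Omega$, obtain $t_i\in T(\xi_i)$. If $t_i=0$, return $\xi_i$, which is accurate enough by (2.2). Otherwise keep the half-space $\langle t_i,x-\xi_i\rangle\le0$.

After $O(n^2\log(1/\alpha))$ steps the ellipsoid has volume less than $\alpha^n\operatorname{vol}\Omega$. So for each $x\in\Omega$, some point of $(1-\alpha)x+\alpha\Omega$ has been removed by a cut $t_i$. That point is within $60R\alpha$ of $x$, whence $\langle t_i,x-\xi_i\rangle\ge-\lambda^2$. Therefore

$$\Phi(x)=\max_i\Big(\langle t_i,x-\xi_i\rangle+\tfrac12\|x-\xi_i\|^2\Big)\ge-\lambda^2\qquad\text{on }\Omega .$$

Return the minimizer $x$ of $\Phi$ on $\Omega$. If $y\in J_\lambda z\cap\Omega$, then $\Phi(y)\le2\lambda^2$ by (2.2). Strong convexity gives $\frac12\|x-y\|^2\le3\lambda^2$. ■

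For subdifferentials, the accuracy in position can be improved while the error in the subgradient stays bounded. As in [12], the Moreau envelope measures the progress.

PROPOSITION 2.5. Let $f$ satisfy $(\mathcal H)$ with $\varepsilon=1$. Let $0<\mu\le\lambda\le R/14$, and suppose $J_\lambda z\subset28RB$. Then $O((\lambda/\mu)^2n^2\log(2MR/\mu))$ queries suffice to find $x$ for which there exist $y$ and $w\in\partial^Ff(y)$ with

$$\|x-y\|\le3\mu,\qquad\|w-(z-x)/\lambda\|\le14 .$$

*Proof.* Put

$$F(y)=f(y)+\frac{\|y-z\|^2}{2\lambda},\qquad e(\xi)=\min_y\Big(F(y)+\frac{\|y-\xi\|^2}{2\mu}\Big).$$

By (2.1), $F$ is coercive. A minimizer $\bar y$ of $F$ lies in $J_\lambda z$, so Proposition 2.4 gives $\xi_0$ with $\|\xi_0-\bar y\|\le3\lambda$.

Suppose $\|\xi_i-\bar y\|\le8\lambda$. Let $y_i$ attain the minimum defining $e(\xi_i)$, and put $d=\|y_i-\bar y\|$. Since $(\lambda/\mu)(\xi_i-y_i)\in T(y_i)$, inequality (2.2) gives

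$$(8\lambda-d)\,d\ge(\mu/\lambda)(d-2\lambda)\,d .$$

If $d\ge5\lambda$, this implies $d+3\mu\le8\lambda$. If $d<5\lambda$, the same inequality is obvious. In particular $y_i\in\Omega$.

Moreover $y_i\in J_\nu z'$, where $1/\nu=1/\lambda+1/\mu$ and $z'=\nu(z/\lambda+\xi_i/\mu)$. As $\mu/2\le\nu\le\mu$, Proposition 2.4 gives $\xi_{i+1}$ with $\|\xi_{i+1}-y_i\|\le3\mu$. Then $\|\xi_{i+1}-\bar y\|\le8\lambda$, and the construction can be repeated.

Stop as soon as $\|\xi_{i+1}-\xi_i\|\le8\mu$. If we do not stop, then $\|y_i-\xi_i\|>5\mu$, and

$$e(\xi_{i+1})\le F(y_i)+\tfrac92\mu\le e(\xi_i)-8\mu .$$

Since $e\ge F(\bar y)$ and $e(\xi_0)\le F(\bar y)+9\lambda^2/(2\mu)$, this happens at most $(\lambda/\mu)^2$ times.

On stopping, take $x=\xi_{i+1}$, $y=y_i$ and

$$w=\frac{\xi_i-y_i}{\mu}+\frac{z-y_i}{\lambda}\in\partial^Ff(y_i).$$

The first term has norm at most $11$, and the second is within $3$ of $(z-x)/\lambda$. ■

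## 3. THE DYADIC PROXIMAL SCHEME

For $k\ge1$, let $b(k)$ be the largest power of $2$ dividing $k$, and put $\pi(k)=k-b(k)$. Thus $\pi$ replaces the last $1$ in the binary expansion of $k$ by $0$.

Fix $\kappa=14$ and positive numbers $\lambda_k$ with $\lambda_{k+1}\le\lambda_k/2$. Starting from a pair $(x_0,v_0)$, the scheme is

$$z_k=x_{k-1}+\lambda_kv_{\pi(k)},\qquad x_k\approx J_{\lambda_k}z_k,\qquad v_k=\frac{z_k-x_k}{\lambda_k}.\tag{3.1}$$

The precise requirement on the initial pair and on each step is that there exist $(y_k,w_k)\in G(A)$ with

$$\|x_k-y_k\|\le\kappa\lambda_{k+1},\qquad\|v_k-w_k\|\le\kappa.\tag{3.2}$$

The algorithm need not know $(y_k,w_k)$.

PROPOSITION 3.1. Let $A$ be 1-monotone, and suppose that the scheme satisfies (3.2) for $0\le k\le K$. Then, for $1\le k\le K$,

$$\|x_k-x_{k-1}\|\le7\kappa k\lambda_k,\qquad\|x_k-x_0\|\le28\kappa\lambda_1,\tag{3.3}$$

and

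$$\|v_k-v_0\|\le90\kappa\sqrt k.\tag{3.4}$$

*Proof.* Put $p_m=v_m-v_{\pi(m)}=(x_{m-1}-x_m)/\lambda_m$. Let $1\le m\le k\le K$ and $a=\pi(m)$, and define

$$S=w_{m-1}-v_a,\qquad W=w_k-v_a,\qquad P=(y_{m-1}-y_k)/\lambda_m .$$

By 1-monotonicity, $\langle W,P\rangle\le(\|S\|+2)\|P\|$. Hence

$$\|W\|^2=\|W-P\|^2+2\langle W,P\rangle-\|P\|^2\le\|W-P\|^2+(\|S\|+2)^2 .$$

We also have

$$W-P=(w_k-v_k)+(v_k-v_m)+\frac{(x_{m-1}-y_{m-1})+(y_k-x_k)+(x_k-x_m)}{\lambda_m}.$$

Together with (3.2), this gives

$$\|v_k-v_a\|\le\kappa+\Big[\big(\|v_{m-1}-v_a\|+3\kappa\big)^2+\Big(\|v_k-v_m\|+\frac{\|x_k-x_m\|}{\lambda_m}+3\kappa\Big)^2\Big]^{1/2}.\tag{3.5}$$

We use (3.5) twice. Taking $k=m$, we obtain

$$\|p_m\|\le\|v_{m-1}-v_{\pi(m)}\|+7\kappa .$$

Repeated application of $\pi$ leads from $m-1$ to $\pi(m)$. So $v_{m-1}-v_{\pi(m)}$ is a sum of terms $p_i$ with $b(i)=1,2,4,\dots,b(m)/2$, and the sum is empty when $m$ is odd. By induction,

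$$\|p_m\|\le7\kappa\,b(m).$$

This proves (3.3), because $b(k)\le k$ and $\sum_{k\ge1}k2^{1-k}=4$. Furthermore $b(m+i)=b(i)\le i$ for $0<i<b(m)$. Therefore

$$\|x_k-x_m\|\le7\kappa\lambda_m\sum_{i\ge1}i2^{-i}=14\kappa\lambda_m\qquad\text{for }m\le k<m+b(m).\tag{3.6}$$

Now let $\beta_j$ be the maximum of $\|v_k-v_a\|$ over all multiples $a\ge0$ of $2^j$ and all $k\le K$ with $a\le k<a+2^j$. Then $\beta_0=0$.

Let $a$ be a multiple of $2^{j+1}$ and put $m=a+2^j$, so that $\pi(m)=a$. For $a\le k<m$ we have $\|v_k-v_a\|\le\beta_j$. For $m\le k<m+2^j$, both $\|v_{m-1}-v_a\|$ and $\|v_k-v_m\|$ are at most $\beta_j$. Thus (3.5) and (3.6) yield

$$\beta_{j+1}\le\kappa+\sqrt2\,(\beta_j+17\kappa)\le\sqrt2\,\beta_j+26\kappa .$$

It follows that $\beta_j\le63\kappa\,2^{j/2}$. Taking $a=0$ and $2^{j-1}\le k<2^j$ gives (3.4). ■

*Remark 3.2.* Suppose that (3.2) holds up to step $k-1$. Every $y\in J_{\lambda_k}z_k$ is then an admissible choice of $x_k$, with no error in (3.2). So (3.3) holds with $y$ in place of $x_k$. This locates $J_{\lambda_k}z_k$ before step $k$ is performed.

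### 3.1. *Operators and functions*

THEOREM 3.3. If $A$ satisfies $(\mathcal H)$ and $\eta\ge1300\,\varepsilon\sqrt N$, then an $(\eta,\delta)$-solution can be found with $O(n^2NH)$ queries.

*Proof.* Assume $\varepsilon=1$. Take $x_0=v_0=0$ and $\lambda_k=2^{1-k}R/\kappa$. Condition (3.2) holds at $k=0$ with $(y_0,w_0)=(x^\circ,0)$.

By Remark 3.2, $J_{\lambda_k}z_k\subset28RB$. Proposition 2.4 therefore gives $x_k$ within $3\lambda_k=6\lambda_{k+1}$ of some $y_k\in J_{\lambda_k}z_k$. With $w_k=(z_k-y_k)/\lambda_k\in A(y_k)$ we have $\|v_k-w_k\|\le3$, so (3.2) holds.

After $N$ steps, each of cost $O(n^2H)$, we have $\|x_N-y_N\|\le2^{-N}R\le\delta$ and $\|w_N\|\le91\kappa\sqrt N\le\eta$. ■

THEOREM 3.4. If $f$ satisfies $(\mathcal H)$ and $\eta\ge1300\,\varepsilon$, then an $(\eta,\delta)$-solution for $f$ can be found with

$$O\big(n^2NH\,(R/\delta)^{C\varepsilon^2/\eta^2}\big)$$

queries.

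*Proof.* Assume $\varepsilon=1$, and put

$$K=\min\{N,\lfloor(\eta/1300)^2\rfloor\},\qquad\lambda_k=2^{-(k-1)N/K}R/\kappa .$$

Start from $x_0=v_0=0$. Perform step $k$ by Proposition 2.5, with $\lambda=\lambda_k$ and $\mu=\lambda_{k+1}$. Its hypothesis holds by Remark 3.2. Its conclusion implies (3.2), because $\partial^Ff\subset\partial^\uparrow f$.

After $K$ steps we have $\|x_K-y_K\|\le\delta$, and $w_K\in\partial^Ff(y_K)$ has norm at most $91\kappa\sqrt K\le\eta$. Hence $0\in\hat\partial_\eta f(y_K)$.

The cost is $O(K4^{N/K}n^2H)$. Either $K=N$ or $K\ge\frac12(\eta/1300)^2$. Since $2^N\le(R/\delta)^2$, the stated bound follows. ■

### 3.2. *A dimension-free bound for Lipschitz operators*

THEOREM 3.5. Let $A:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and ε-monotone, with a zero in $RB$. Suppose that $0<\eta\le LR$ and

$$\eta\ge C\varepsilon\sqrt{\log_2(2LR/\eta)} .$$

Then a point with $\|A(x)\|\le\eta$ can be found with $O(LR/\eta)$ queries.

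*Proof.* First let $\varepsilon=1$. We replace Proposition 2.4 by the extragradient iteration [21]

$$\bar x=x-hT(x),\qquad x^+=x-hT(\bar x),\qquad h=\frac1{2(1+\lambda L)}.$$

For $y\in J_\lambda z$, inequality (2.2) gives

$$\begin{aligned}\|x^+-y\|^2&=\|x-y\|^2-2h\langle T(\bar x),\bar x-y\rangle+h^2\|T(\bar x)-T(x)\|^2-\|\bar x-x\|^2\\&\le\|x-y\|^2-h\|\bar x-y\|^2-\tfrac34\|\bar x-x\|^2+4h\lambda^2\\&\le(1-h/2)\|x-y\|^2+4h\lambda^2 .\end{aligned}$$

At step $k$ we start from $x_{k-1}$, which is within $7\kappa k\lambda_k$ of $y$ by Remark 3.2. The accuracy $3\lambda_k$ is then reached after $O((1+\lambda_kL)\log(2k))$ iterations.

Apply this to $A/\varepsilon'$, where $\varepsilon'\ge\varepsilon$, with $\lambda_k=2^{1-k}R'/\kappa$. Suppose the two components of $(x_0,v_0)$ are within $R'$ and $\kappa\varepsilon'$ of those of a point of $G(A)$. Then $K$ steps produce a pair within $2^{-K}R'$ and $3\varepsilon'$ of a point of $G(A)$. They change $v$ by at most $90\kappa\varepsilon'\sqrt K$, and they cost $O(K^2+LR'/\varepsilon')$ queries.

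Starting from $(0,0)$, chain such runs for $j=0,\dots,j_0$, with

$$K=2^j,\qquad R'=R_j=2^{1-2^j}R,\qquad\varepsilon'=\varepsilon_j=\max\{\varepsilon,2^{-j}\eta/C\}.$$

Here $j_0\ge0$ is the least integer with $LR_{j_0+1}\le\eta/2$, so $2^{j_0}\le2\log_2(2LR/\eta)$. The runs can be chained because $3\varepsilon_j\le\kappa\varepsilon_{j+1}$. If $C$ is large enough, the final point satisfies

$$\|A(x)\|\le\frac\eta2+91\kappa\sum_{j\le j_0}2^{j/2}\varepsilon_j\le\eta .$$

The total cost is $O\big(4^{j_0}+\sum_j2^{j-2^j}LR/\eta\big)=O(LR/\eta)$. ■

*Remark 3.6.* (1) If $\pi(k)$ is replaced by $k-1$, the case $k=m$ of (3.5) only gives $\|v_k-v_0\|\le7\kappa k$. The square root in (3.4) comes from the dyadic rule.

(2) Theorem 3.3 tolerates arbitrary errors of size $\varepsilon$ in the answers, with a change of constants. Such answers are exact for the $2\varepsilon$-monotone operator $A+\varepsilon B$.

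## 4. LOWER BOUNDS

A randomized algorithm *solves* a class with $Q$ queries if, for every member of the class, it makes at most $Q$ queries and returns an $(\eta,\delta)$-solution with probability at least $1/2$. Our examples will be single-valued and $(\varepsilon/\delta)$-Lipschitz, with a zero in $RB$. They therefore satisfy $(\mathcal H)$ with $M=31\varepsilon R/\delta$, and then $H=O(N)$.

### 4.1. *Separated scales and hidden directions*

Put $\Lambda=10^4$ and $r_k=\Lambda^{-k}$. In this section we write $x=(x_1,\dots,x_J)\in(\mathbb R^d)^J$ and $y_k=x_k/r_k$. The first lemma shows that defects of monotonicity at different scales do not accumulate.

LEMMA 4.1. Let $A=(A_1,\dots,A_J)$ be continuous, with

$$A_k(x)=y_k+V(y_k)+E_k(x),$$

where $V$ is monotone, $V(0)=0$, and

$$\|E_k(x)\|\le C,\qquad\|E_k(x)-E_k(x')\|\le C\big(\|x-x'\|/r_k\big)^{1/2}.\tag{4.1}$$

Put $C_1=2(C^2+C)$. Then $A$ is $(C_1/2)$-monotone and has a zero in $C_1B$.

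*Proof.* Put $t=\|x-x'\|$ and $t_k=\|x_k-x_k'\|$. The quantity $\langle A_k(x)-A_k(x'),x_k-x_k'\rangle$ is at least $t_k^2/r_k-2Ct_k\ge-C^2r_k$. It is also at least $-Ct^{3/2}r_k^{-1/2}$. Use the first bound when $r_k\le t$, and the second otherwise. Summing two geometric series gives

$$\langle A(x)-A(x'),x-x'\rangle\ge-2(C^2+C)t .$$

Moreover,

$$\langle A(x),x\rangle\ge\sum_k\big(\|x_k\|^2/r_k-C\|x_k\|\big)\ge\tfrac12(\|x\|^2-C^2).$$

Brouwer's theorem gives a zero in $CB$. ■

The operators constructed below are also $C\Lambda^{2J}$-Lipschitz. There is a constant $c_1\in(0,1)$ such that $C\Lambda^{2J}\le R/\delta$ whenever $J\le c_1N$ and $N$ is large. For such $J$, the operator

$$\tilde A(x)=(\varepsilon/C_1)\,A(C_1x/R)$$

is $(\varepsilon/2)$-monotone and $(\varepsilon/\delta)$-Lipschitz, and it has a zero in $RB$. If $A$ is a gradient, then $\tilde A$ is the gradient of an ε-convex function, by Lemma 2.2.

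When $\eta\ge\varepsilon$, an $(\eta,\delta)$-solution for $\tilde A$ has residual at most $2\eta$. After rescaling, it gives a point $x$ with

$$\|A(x)\|\le2C_1\eta/\varepsilon.\tag{4.2}$$

So it suffices to show that (4.2) is hard to achieve. We take $d=\lfloor n/N\rfloor$, and we extend $A$ to $\mathbb R^n$ by zero in the unused coordinates. The assumption $\varepsilon\le\eta\le c_0\varepsilon\sqrt N$, with $c_0$ small, will ensure that $N$ is large.

The examples depend on a finite family $u=(u_\alpha)_{\alpha\in I}$ of independent uniform unit vectors in $\mathbb R^d$. Each index $\alpha$ is attached to a level $k(\alpha)$. Put $\gamma=1/300$, and say that $x$ *hits* $\alpha$ if

$$|\langle x_{k(\alpha)},u_\alpha\rangle|>\gamma\|x_{k(\alpha)}\| .$$

For fixed $x$ this has probability at most $2e^{-\gamma^2d/2}$, by the standard estimate for spherical caps.

LEMMA 4.2. Suppose we are given two measurable rules. The first assigns a set $S^+\supset S$ to the data $x$, $S\subset I$ and $(u_\alpha)_{\alpha\in S}$. The second computes an answer from $x$, $S$ and $(u_\alpha)_{\alpha\in S^+}$. Assume that this answer is the true answer at $x$ whenever $x$ hits no index outside $S$.

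Let a deterministic algorithm query $x^1,\dots,x^Q$ and return $x^{Q+1}$. Fix $S_0$, and let $S_i=S_{i-1}^+$ be computed at $x^i$. Then, except with probability at most $2(Q+1)|I|e^{-\gamma^2d/2}$, no $x^i$ hits an index outside $S_{i-1}$.

*Proof.* Run the algorithm with the answers supplied by the second rule. Given this run up to the choice of $x^i$, the vectors with indices outside $S_{i-1}$ are still independent and uniform. A union bound gives the estimate for this run. The true run coincides with it up to and including the first forbidden hit. ■

By conditioning on its random choices, the lemma also applies to a randomized algorithm. If the probability of success averaged over $u$ is below $1/2$, then it is below $1/2$ for some fixed $u$.

### 4.2. *ε-monotone operators*

Let $c_{00}$ be the space of finitely supported sequences, with unit vectors $e_0,e_1,\dots$. We need an explicit variant of the construction in [19].

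LEMMA 4.3. There is a map $P:c_{00}\to c_{00}$ such that

$$\|P\xi\|_1\le1,\qquad\|P\xi-P\xi'\|_1\le C\|\xi-\xi'\|_\infty,\qquad\|\xi-P\xi\|_\infty\ge1/64 .$$

Moreover, if $\xi$ is supported in $[0,j]$, then $P\xi$ is supported in $[0,j+2]$.

*Proof.* Put $\omega(\tau)=\sum_j(1-|\tau-j|)_+e_j$ for $\tau\ge0$, and $\omega(\tau)=e_0$ for $\tau<0$. Let $\Delta=\{m\omega(\tau)\mid m,\tau\ge0\}$. Define

$$q(\xi)_j=\Big(\xi_j-\sup_{|i-j|\ge2}|\xi_i|\Big)_+ .$$

At most two coordinates of $q(\xi)$ are nonzero, and they are consecutive. Thus $q$ is a retraction onto $\Delta$, and $\|q(\xi)-q(\xi')\|_1\le8\|\xi-\xi'\|_\infty$.

Let $\alpha(m)=\min\{4m,1\}$. Let $\psi(m)$ equal $-2$ on $[0,\frac14]$, equal $2$ on $[\frac12,\infty)$, and be affine in between. For $\zeta=m\omega(\tau)\in\Delta$ put

$$\Sigma(\zeta)=q\big((1-\alpha(m))e_0+\alpha(m)\,\omega(\tau+\psi(m))\big).$$

We first check that $\Sigma$ is Lipschitz for $\|\cdot\|_1$. For $\tau,\tau'\ge0$,

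$$\tfrac12\min\{|\tau-\tau'|,1\}\le\|\omega(\tau)-\omega(\tau')\|_1\le2\min\{|\tau-\tau'|,1\},$$

and the upper bound holds for all real arguments. For the lower bound, either the two supports are disjoint, or they lie in four consecutive integers and we use that $\tau$ is the mean of the probability vector $\omega(\tau)$.

If $\|\zeta-\zeta'\|_1=t$, it follows that $|m-m'|\le t$ and $m\min\{|\tau-\tau'|,1\}\le4t$. The two arguments of $q$ then differ in $\|\cdot\|_1$ by at most

$$2|\alpha(m)-\alpha(m')|+2\alpha(m)\big(\min\{|\tau-\tau'|,1\}+|\psi(m)-\psi(m')|\big)\le72t .$$

Next we show that $\|\Sigma(\zeta)-\zeta\|_1\ge1/8$. There are three cases.

- If $m\ge\frac12$, then $\Sigma(\zeta)=\omega(\tau+2)$, whose support is disjoint from that of $\zeta$.
- If $m\le\frac14$ and $\tau\ge2$, the supports are again disjoint, and $\Sigma(\zeta)_0\ge1-8m$. The distance is at least $(1-8m)_++m\ge1/8$.
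- In the remaining cases, $\|\Sigma(\zeta)\|_1=1$ and $m\le\frac12$.

Put $P=\Sigma\circ q$. Since $q(P\xi)=P\xi$, we have

$$1/8\le\|q(\xi)-q(P\xi)\|_1\le8\|\xi-P\xi\|_\infty .$$

The other assertions follow from the formulas. ■

THEOREM 4.4. There are constants $c_0,C_0>0$ with the following property. Let $\varepsilon\le\eta\le c_0\varepsilon\sqrt N$ and $n\ge C_0N^2$. Consider the class of ε-monotone, $(\varepsilon/\delta)$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$ with a zero in $RB$. Every randomized algorithm that solves this class needs at least $\exp(c_0n/N)$ queries.

*Proof.* Let $Q<\exp(c_0n/N)$. Put $J=\lfloor c_1N\rfloor$ and $\ell=2Q+2$, and attach random vectors $u_{k,0},\dots,u_{k,\ell}$ to level $k$.

Let $\Pi$ be the projection of $\mathbb R^d$ onto $2B$, and let $\sigma(s)=\operatorname{sgn}(s)(|s|-2\gamma)_+$. Define

$$\xi^k=\sum_{j\le\ell}\sigma(\langle\Pi y_k,u_{k,j}\rangle)e_j,\qquad A_k(x)=y_k-\sum_{j\le\ell}(P\xi^k)_j\,u_{k,j}.$$

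The last sum is a bounded Lipschitz function of $y_k$, with absolute constants. So Lemma 4.1 applies with $V=0$, and $A$ is $C\Lambda^{2J}$-Lipschitz.

If $x$ does not hit $(k,j)$, then $\xi^k_j=0$. By the support property of $P$, Lemma 4.2 applies with $S_i=\{(k,j)\mid j\le2i\}$. Except with probability at most $4J(2Q+3)^2e^{-\gamma^2d/2}$, both of the following therefore hold:

- at the returned point, every $\xi^k$ is supported in $[0,2Q]$;
- $|\langle u_{k,i},u_{k,j}\rangle|\le\gamma$ for all $k$ and all $i\ne j$.

The exceptional probability is less than $1/2$ if $c_0$ is small and $C_0$ is large.

Assume both properties, and suppose that $\|A_k(x)\|\le\gamma$ at the returned point. Then $\|y_k\|\le2$, and $P\xi^k$ is supported in $[0,\ell]$. Taking scalar products with the vectors $u_{k,j}$ gives

$$\|\xi^k-P\xi^k\|_\infty\le2\gamma+\gamma+\gamma<1/64,$$

contrary to Lemma 4.3. Hence $\|A(x)\|>\gamma\sqrt J$, which contradicts (4.2) if $c_0$ is small. ■

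### 4.3. *ε-convex functions*

The preceding operator is not a gradient, and Theorem 3.4 shows that gradients cannot be as hard. We now construct a function on $D$ levels whose cost is exponential in $D$. Each level rests either at the origin or at a hidden unit vector. It is forced away from the origin when the next two levels rest at their hidden vectors. When it moves, all the finer levels receive new hidden vectors.

Put $\rho=\Lambda^{-3}$ and $|y|_\rho=(\|y\|^2+\rho^2)^{1/2}$. Fix a smooth function $\phi:\mathbb R\to[0,11]$ that vanishes on $(-\infty,0]$ and satisfies

$$0\le\phi'\le1,\qquad\phi'=1\text{ on }[\rho,10],\qquad\phi'=0\text{ on }[11,\infty).$$

The next lemma describes one level. It uses a smooth variant of the channel function of [6], with a parameter $\theta$ that opens the channel at the origin.

LEMMA 4.5. Let $u$ be a unit vector and $0\le\theta\le1$. Suppose that the gradient of

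$$y\mapsto\tfrac12\|y\|^2+|y|_\rho-\phi\big(4\langle y,u\rangle-2|y|_\rho+4\rho\theta\big)$$

has norm at most $1/8$ at $y$. Then either $\|y-u\|\le1/4$, or else $\|y\|\le5\rho$ and $\theta<1$.

*Proof.* Let $s$ be the argument of $\phi$. The gradient is $g=ay-4\phi'(s)u$, where

$$a=1+\frac{1+2\phi'(s)}{|y|_\rho}.$$

Thus $\|y\|\le4+1/8$, and $s\le2\|y\|+4\rho<10$.

Also, $y$ is within $\|g\|/a\le|y|_\rho/8$ of a nonnegative multiple of $u$. Hence

$$\langle y,u\rangle\ge\|y\|-\tfrac14|y|_\rho\ge\tfrac34|y|_\rho-\rho,$$

and so $s\ge|y|_\rho-4\rho(1-\theta)$.

If $\theta=1$ or $\|y\|>5\rho$, it follows that $s\ge\rho$ and $\phi'(s)=1$. Then $g$ is the gradient at $y$ of the 1-strongly convex function $\frac12\|y\|^2+3|y|_\rho-4\langle y,u\rangle$. The gradient of this function at $u$ has norm at most $2\rho^2$. Therefore $\|y-u\|\le1/8+2\rho^2\le1/4$. ■

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$, with a profile independent of $d$, such that $\chi=1$ on $\frac14B$, $\chi=0$ outside $\frac13B$, and $\|\nabla\chi\|\le20$.

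Let $D\ge3$. For $1\le k\le D$ and each binary word $w$ of length $k-1$, take a unit vector $u_w$ attached to level $k$. Starting from $\chi_\emptyset=1$, define

$$\chi_{w0}=\chi_w\,\chi(y_k),\qquad\chi_{w1}=\chi_w\,\chi(y_k-u_w).$$

Weights $\chi_w$ of distinct words of the same length have disjoint supports. Put

$$\theta_w=\begin{cases}\chi(y_{k+1}-u_{w0})\,\chi(y_{k+2}-u_{w01})&\text{if }k\le D-2,\\1&\text{if }k\ge D-1,\end{cases}$$

$$h_k=-\sum_{|w|=k-1}\chi_w\,\phi\big(4\langle y_k,u_w\rangle-2|y_k|_\rho+4\rho\theta_w\big),$$

and finally

$$f(x)=\sum_kr_k\Big(\tfrac12\|y_k\|^2+|y_k|_\rho+h_k\Big).\tag{4.3}$$

Writing $\partial_k$ for the gradient with respect to $y_k$, we have

$$\nabla_{x_k}f=y_k+\frac{y_k}{|y_k|_\rho}+E_k,\qquad E_k=\sum_{j\ge k-2}\frac{r_j}{r_k}\,\partial_kh_j.\tag{4.4}$$

LEMMA 4.6. The operator $\nabla f$ satisfies the hypotheses of Lemma 4.1 and is $C\Lambda^{2D}$-Lipschitz, with absolute constants. If $\|\nabla_{x_k}f(x)\|\le1/16$ for all $k$, then $\|y_1-u_\emptyset\|\le1/4$.

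*Proof.* The function $h_j$ depends only on the $y_i$ with $i\le j+2$. Its summands have disjoint supports, and the factors of each weight involve distinct variables. So each of its partial derivatives of order one or two in the blocks $y_i$ is bounded by an absolute constant. With $t=\|x-x'\|$, this gives

$$\|\partial_kh_j(x)-\partial_kh_j(x')\|\le C'\min\{1,t/r_j\}.$$

Consequently,

$$\|E_k(x)-E_k(x')\|\le\frac{C'}{r_k}\sum_{j\ge k-2}\min\{r_j,t\}.$$

Bounding the minimum by $\sqrt{r_jt}$ gives the second inequality in (4.1), and the first is clear from (4.4). Bounding the minimum by $t$ gives the Lipschitz estimate.

We turn to the last assertion. For $j>k$, the function $h_j$ depends on $y_k$ only through a weight, so $\|\partial_kh_j\|\le220$. For $j=k-1$ or $j=k-2$, it depends on $y_k$ only through $\theta_w$, so $\|\partial_kh_j\|\le80\rho$. Thus

$$\|E_k-\partial_kh_k\|\le\frac{220}{\Lambda-1}+160\rho\Lambda^2<\frac1{16}.$$

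Under the hypothesis, it follows that $\|y_k+y_k/|y_k|_\rho+\partial_kh_k\|\le1/8$ for every $k$.

We build a word of length $D$, one letter at a time. Suppose that $w$ has length $k-1$ and $\chi_w=1$ at $x$. Apply Lemma 4.5 with $u=u_w$ and $\theta=\theta_w$. If $\|y_k-u_w\|\le1/4$, append the letter $1$. Otherwise $\|y_k\|\le5\rho$ and $\theta_w<1$, and we append $0$. In both cases the new word has weight $1$.

Suppose the final word contains a $0$. Let $k$ be the last position where it does, and let $w$ be the preceding part. Since $\theta_w<1$, we have $k\le D-2$. The next two letters are $1$, so

$$\|y_{k+1}-u_{w0}\|\le1/4,\qquad\|y_{k+2}-u_{w01}\|\le1/4 .$$

This gives $\theta_w=1$, a contradiction. Hence every letter is $1$, including the first. ■

THEOREM 4.7. There are constants $c_0,C_0>0$ with the following property. Let $\varepsilon\le\eta\le c_0\varepsilon\sqrt N$ and $n\ge C_0N^2$. Consider the class of $C^\infty$ ε-convex functions on $\mathbb R^n$ that have an $(\varepsilon/\delta)$-Lipschitz gradient and a stationary point in $RB$. Every randomized algorithm that solves this class needs at least

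$$(R/\delta)^{c_0\varepsilon^2/\eta^2}$$

queries of the value and the gradient.

*Proof.* Put

$$K=\lceil(32C_1\eta/\varepsilon)^2\rceil,\qquad D=\lfloor c_1N/K\rfloor,\qquad J=KD .$$

If $c_0$ is small, then $D$ is large and $2^{D/4}\ge(R/\delta)^{c_0\varepsilon^2/\eta^2}$. Let $Q<2^{D/4}$.

Divide the $J$ levels into $K$ groups of $D$ consecutive levels. In each group, define the functions $h_k$ as above, using independent random vectors and numbering the levels from the start of the group. Define $f$ by (4.3), summed over all $J$ levels with $r_k=\Lambda^{-k}$.

Formula (4.4) involves only ratios of scales. So the estimates in the proof of Lemma 4.6 still hold, with Lipschitz constant $C\Lambda^{2J}$, and the last assertion of that lemma applies to each group separately.

We now give the rules for Lemma 4.2. Given $x$ and $S$, replace by zero every factor $\chi(y_j-u_\alpha)$ with $\alpha\notin S$. Form $S^+$ by adding to $S$ the words $w$ for which $\chi_w\theta_w\ne0$ after this replacement. For the answer, keep only the summands with $w\in S^+$, and compute the resulting value and gradient.

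Suppose that $x$ hits no index outside $S$. We check that this answer is correct.

- Each replaced factor vanishes near $x$, because $\|y_j-u_\alpha\|\le1/3$ would be a hit.
- A discarded summand with $\chi_w=0$ has zero value and gradient, because $\chi_w$ is smooth and nonnegative.
- Any other discarded summand has $\theta_w=0$ and $w\notin S$. The argument of $\phi$ is then at most $4\gamma\|y_k\|-2|y_k|_\rho<0$, so the summand vanishes near $x$.

Take $S_0=\emptyset$. We have $|I|\le K2^D\le4^N$, $Q\le2^N$ and $d\ge C_0N-1$. So for large $C_0$, the exceptional probability in Lemma 4.2 is less than $1/2$. Assume from now on that the exceptional event does not occur.

Suppose the returned point satisfies (4.2). Then $\|\nabla f(x)\|^2\le K/256$, so in some group all the partial gradients have norm at most $1/16$. By Lemma 4.6, the point hits the empty word of that group. This word therefore belongs to $S_Q$.

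By the definition of $S^+$, a word $w$ of length at most $D-3$ can be added only when $w0$ and $w01$ are already present. Hence $S_Q$ contains every concatenation of $\lfloor(D-1)/2\rfloor$ pieces, each equal to $0$ or $01$. These concatenations are distinct, because the zeros mark the beginnings of the pieces.

On the other hand, each query adds at most one word per level. Thus

$$QD\ge2^{\lfloor(D-1)/2\rfloor}.$$

For large $D$ this contradicts $Q<2^{D/4}$. ■

COROLLARY 4.8. Fix $m\ge1300$. Put $\eta=m\varepsilon$, $\delta=2^{-N}R$, $n=N^3$ and $M=31\cdot2^N\varepsilon$. Let $Q_m(N)$ be the least number of queries with which a randomized algorithm solves the class of functions satisfying $(\mathcal H)$. Then

$$\frac{c_0}{m^2}\le\liminf_{N\to\infty}\frac{\log_2Q_m(N)}N\le\limsup_{N\to\infty}\frac{\log_2Q_m(N)}N\le\frac C{m^2}.$$

*Proof.* Combine Theorems 3.4 and 4.7, noting that $n^2NH=O(N^8)$. ■

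*Remark 4.9.* Keep these values of $\delta$, $n$ and $M$, and allow $N^9$ queries. As $N\to\infty$, Theorems 3.3 and 4.4 show that the best residual that can be guaranteed for ε-monotone operators has order $\varepsilon\sqrt N$. Theorems 3.4 and 4.7 show that for ε-convex functions it has order $\varepsilon\sqrt{N/\log N}$.
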